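# Reconciling Conflicting Estimates in Plug-in F-Measure Maximization: A Sharp Comparison with Structured Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact plug-in classifier (EFP) for the multi-label F-measure fits one multinomial regression per label, and its estimates need not agree with any distribution of label sets. We ask what these conflicts cost when the model class is restricted, as it is in practice. With linear models and $m$ labels, the F-measure of EFP can be $O(m^{-1/3})$ with unlimited data, on a problem that a linear structured SVM solves perfectly. We then introduce an inference step that removes the conflicts without retraining. For every distribution and every vector space of scores, the F-risk of the resulting classifier at the logistic optimum is at most twice the optimal objective value of the label-wise structured SVM. The factor 2 is the best possible. The same classifier is consistent, with a regret bound that is independent of $m$, improves as label sets grow, and is optimal up to a constant among all inference rules for these estimates.

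## 1. Introduction

The F-measure is a standard criterion in multi-label classification, and there are two main ways to optimize it. Structured SVMs, such as the RML method of Petterson & Caetano (2010), minimize a convex upper bound on the F-loss. Plug-in methods estimate probabilities and then compute the best prediction for these estimates. Dembczyński et al. (2013) introduced the plug-in method EFP and proved that it is consistent while RML is not. They also studied LFP, a cheaper and inconsistent plug-in method that treats the labels as independent.

Later work has refined the analysis of consistency. Waegeman et al. (2014) bounded the regret of approximate inference rules. Zhang et al. (2020) estimated the parameters of EFP by binary regressions, and obtained an F-regret of order $\sqrt{R\ln m}$ from a surrogate regret $R$. Zhang (2026) showed that a consistent convex surrogate needs $\Theta(m^2)$ scores. Mao et al. (2024) state bounds for other surrogates in terms of minimizability gaps, which need not vanish for linear models. None of these results compares the two approaches when both use the same, possibly misspecified, features.

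In that setting a detail of EFP becomes important. Its regressions are fitted separately, so they can contradict each other. Dembczyński et al. (2013) mention this as an effect of finite samples, and suggest that one could constrain or calibrate the estimates. We ask: *what do the conflicts cost, and does a conflict-free plug-in rule inherit the guarantee of the structured SVM?*

We show that with linear models the conflicts persist at every sample size and can cost almost the entire F-measure. We then give a reconciled classifier, REFP, which is consistent and also competitive with the RML objective. The entries marked with a theorem number are new.

| | Consistent with unrestricted scores | F-risk relative to the optimal RML objective, same features |
|---|---|---|
| RML | no | factor 1 |
| LFP | no | factor 2 (Theorems 2, 3) |
| EFP | yes | unbounded (Theorem 1) |
| REFP | yes (Theorem 4) | factor 2 (Theorems 2, 3) |

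Several ideas are borrowed. Long & Servedio (2013) showed that consistent multiclass methods can fail on separable data. The use of moment matching reflects the common form of the dual problems of log-linear and max-margin models (Collins et al., 2008). Improving incoherent probabilities by a projection is classical (Csiszár, 1975; Predd et al., 2009), as is minimum-distance estimation (Yatracos, 1985). The main new ingredients are a substitute for the triangle inequality, which the F-loss violates, and a coupling that changes label marginals at a small cost in F-measure.

## 2. The F-Measure and Its Parameters

We identify a subset $y$ of $\{1,\dots,m\}$ with its indicator vector. The F-measure and the F-loss are

$$
F(y,h)=\frac{2|y\cap h|}{|y|+|h|},\qquad \ell(y,h)=1-F(y,h)=\frac{|y\triangle h|}{|y|+|h|},
$$

with $F(\emptyset,\emptyset)=1$. A classifier $h$ has risk $L(h)=\mathbb E\,\ell(Y,h(X))$, and $L^*$ denotes the Bayes risk.

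A distribution of label sets has the $m^2+1$ parameters

$$
p_\emptyset=P(Y=\emptyset),\qquad p_{is}=P(Y_i=1,\ |Y|=s),\quad 1\le i,s\le m .
$$

We call their indices *cells*, and put $s_c=s$ for $c=(i,s)$ and $s_c=1$ for $c=\emptyset$. For any real array $v$ indexed by cells, define $U_v(h)=\sum_c u_c(h)v_c$ by

$$
U_v(\emptyset)=v_\emptyset,\qquad U_v(h)=\sum_{i\in h}\sum_{s=1}^m\frac{2v_{is}}{s+|h|}\quad(h\ne\emptyset).
$$

Then $U_p(h)=\mathbb E F(Y,h)$. The GFM algorithm (Dembczyński et al., 2011) maximizes $U_v$ in $O(m^3)$ time.

An array is *valid* if it comes from a distribution. This holds exactly when

$$
p\ge0,\qquad p_{is}\le\frac1s\sum_j p_{js}\ \text{ for all } i,s,\qquad \sum_c\frac{p_c}{s_c}=1. \tag{1}
$$

The conditions are necessary because $\sum_jp_{js}=sP(|Y|=s)$. They are sufficient because every vector in $[0,1]^m$ with sum $s$ is a mixture of sets of size $s$. The *marginals* of an array $p$ are the numbers $\sum_{s=1}^m p_{is}$.

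## 3. Plug-in Rules and Structured Loss Minimization

Fix a vector space $\mathcal G$ of square-integrable functions of $x$. By *linear models* we mean the space of affine functions.

The $i$-th task of EFP is to predict the class $y_i|y|\in\{0,\dots,m\}$. Scores $f_{is}\in\mathcal G$ give class probabilities $q_{is}(x)\propto\exp f_{is}(x)$. An additional binary logistic task gives $q_\emptyset(x)$, and EFP predicts a maximizer of $U_{q(x)}$. The estimated marginals are

$$
a_i(x)=1-q_{i0}(x).
$$

Let $L_{\log}(f)$ be the sum of the $m+1$ logistic risks, and let

$$
\varepsilon(f)=L_{\log}(f)-\inf\{L_{\log}(f'):\ f'\text{ has all its scores in }\mathcal G\}.
$$

This quantity collects the effects of sampling, regularization and inexact optimization. It contains no approximation error.

LFP obtains its marginals from $m$ binary logistic regressions. It predicts optimally for the product distribution with these marginals.

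RML predicts a set $z$ maximizing $\sum_i z_ig_i(x)$, where $g\in\mathcal G^m$. Its objective is

$$
L_{\rm hinge}(g)=\mathbb E\max_z\Big\{\ell(Y,z)+\sum_i(z_i-Y_i)g_i(X)\Big\}, \tag{2}
$$

which is an upper bound on its F-risk.

## 4. Conflicting Estimates

When label sets have at most $K$ elements, EFP needs only the classes $0,\dots,K$. For $K\ll m$, its linear version is free of conflicts only in degenerate cases.

**Proposition 1.** *Suppose that EFP uses linear models on $\mathbb R^d$, and that each label task uses class $0$ and some of the classes $1,\dots,K$. If $q(x)$ is valid on a set of positive Lebesgue measure, then at most $2K$ label tasks have estimates that depend on $x$.*

*Proof.* The function $\sum_cq_c(x)/s_c$ is real analytic, so by (1) it equals $1$ everywhere. Hence $\sum_ia_i(x)\le K$ for all $x$.

For every nonconstant task $i$, some difference $f_{is}-f_{i0}$ has a slope $w_i\neq0$. Choose a direction $e$ orthogonal to none of the $w_i$. If $\langle w_i,e\rangle>0$, then $a_i(te)\to1$ as $t\to\infty$, so there are at most $K$ such tasks. The direction $-e$ gives the same bound for the remaining ones. □

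Conflicts can also be costly, even when all marginals are estimated perfectly.

**Theorem 1.** *Let $r\ge3$ be an integer and let $m>12r^3$. There is a distribution, with features in $[-3,1]$, for which the following hold with linear models.*

1. *Some $g$ has $L_{\rm hinge}(g)=0$.*
2. *There is $\varepsilon_0>0$ such that EFP has expected F-measure less than $4/r$ whenever $\varepsilon(f)<\varepsilon_0$.*

*Proof.* Let $n=m-1$. Draw $T\in\{0,r,6r^3\}$ with probabilities $1/r$, $1-2/r$ and $1/r$. Let $Y$ consist of label $m$ and a uniformly random $T$-subset of $\{1,\dots,n\}$. For $j\le n$, set

$$
X_j=1\ \text{ if }Y_j=1,\qquad X_j=-\frac{n+T}{n-T}\in[-3,-1]\ \text{ otherwise},
$$

and set $X_m=1$. With $g_j(x)=x_j$, each wrong label lowers the score by at least $1$. Thus $L_{\rm hinge}(g)=0$.

We next find the limit of the EFP estimates. We always have $\sum_{j\le n}X_j=-n$. By symmetry, $\mathbb E[X\mid Y_i=1,|Y|=s]$ is therefore the same for all $s$ that occur together with $Y_i=1$. Since $y$ is a function of $x$, we may define

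$$
q^*_{is}(x)=y_i\,P(|Y|=s\mid Y_i=1)\quad(s\ge1),\qquad q^*_{i0}(x)=1-y_i,\qquad q^*_\emptyset(x)=0 .
$$

The equality of the conditional means shows that, for every affine function $b$ and every class $s$,

$$
\mathbb E\big[\mathbf 1\{Y_i|Y|=s\}\,b(X)\big]=\mathbb E\big[q^*_{is}(X)\,b(X)\big].
$$

Consequently, the logistic risk of a linear model on task $i$ equals the expected cross-entropy between $q_i^*(X)$ and $q_i(X)$. The same is true for the binary task.

The array $q^*$ is a limit of linear models. To see this, take $f_{i0}=0$ and $f_{is}=tx_i+\ln P(|Y|=s\mid Y_i=1)$. Give the score $-t$ to the positive classes that never occur and to the empty set, and let $t\to\infty$. It follows that $\varepsilon(f)$ is the expected sum of the Kullback–Leibler divergences from $q^*$ to $q$. As $X$ has finite support, $\varepsilon(f)\to0$ forces $q\to q^*$ on that support.

Now fix an instance with $T=r$. We claim that $\{m\}$ is the unique maximizer of $U_{q^*}$. In a prediction of size $k$ that contains it, label $m$ contributes $A_k=\mathbb E[2/(|Y|+k)]$. The event $T=0$ gives

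$$
A_1\ge\frac1r,\qquad A_1-A_k\ge\frac1{3r}\quad(k\ge2).
$$

Every prediction other than $\{m\}$ thus loses at least $1/(3r)$ on label $m$.

For $i\le n$, we have

$$
P(T=r\mid Y_i=1)=\frac{r-2}{r-2+6r^2}\le\frac1{6r}.
$$

A prediction of size $k$ contains $j\le\min(r,k)$ relevant labels other than $m$. Together they contribute at most

$$
\frac1{6r}\cdot\frac{2j}{r+1+k}+\frac{2j}{6r^3}\le\frac1{6r}+\frac1{3r^2}<\frac1{3r}.
$$

Irrelevant labels contribute nothing, so the claim follows.

For small $\varepsilon(f)$, EFP therefore predicts $\{m\}$ whenever $T=r$. Its expected F-measure is at most $2/r+2/(r+2)<4/r$. □

In this example every task knows whether its own label is relevant. The tasks disagree only about how many labels are relevant.

## 5. Reconciled Plug-in Rule Classifier

We leave training unchanged and replace $q=q(x)$ by a valid array with the same marginals. Distances between arrays are measured by the seminorm

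$$
\operatorname{sp}(v)=\max_hU_v(h)-\min_hU_v(h).
$$

The *Reconciled EFP classifier* (REFP) has three steps.

1. **Remove excess mass.** If $\sum_cq_c/s_c\le1$, put $q'=q$. Otherwise put $q'_c=q_ce^{-\lambda/s_c}$, with $\lambda>0$ chosen so that $\sum_cq'_c/s_c=1$.
2. **Restore validity and the marginals.** Among the valid arrays with the original marginals $a_1,\dots,a_m$, choose $\hat p$ minimizing $\operatorname{sp}(\hat p-q')$.
3. **Predict.** Apply GFM to $\hat p$.

Step 1 solves a monotone equation in one variable. Step 2 is feasible, since independent labels can have any marginals. It is a linear program with $O(m^2)$ variables and constraints. Indeed, the conditions (1) are linear, and

$$
\max_{|h|=k}U_v(h)=\min_{t\in\mathbb R}\Big\{kt+\sum_i\Big(\sum_s\frac{2v_{is}}{s+k}-t\Big)_+\Big\}\qquad(k\ge1).
$$

If $q$ is already valid, then $\operatorname{sp}(\hat p-q)=0$, and REFP has the same optimal predictions as EFP.

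## 6. Comparison with Structured Loss Minimization

The F-loss is not a metric. The sets $\{1\}$ and $\{2\}$ are at distance $1$, and each is at distance $1/3$ from their union. The triangle inequality does hold up to a factor $3/2$ (Gragera & Suppakitpaisarn, 2018), which would give the constant $3$ below. To obtain the exact constant, we include the union in the inequality.

**Lemma 1.** *For all sets $y,h,z$, with $w=y\cup h$,*

$$
|y\triangle h|\,\big(1+\ell(z,w)\big)\le(|y|+|w|)\,\ell(z,y)+(|h|+|w|)\,\ell(z,h). \tag{3}
$$

*Proof.* Put $d=|y\triangle h|$, $n=|w|$, $s=|z|$ and $o=|z\setminus w|$. We may assume $d\ge1$. Note that $d\le n$ and $s\le n+o$.

If $z=\emptyset$, the left side is $2d$. The right side is at least $2n$, because either $y$ and $h$ are both nonempty or one of them equals $w$.

Let $s\ge1$. Since $|z\triangle w|=n-s+2o$, the left side equals $2d(n+o)/(n+s)$. Moreover, $|z\triangle y|+|z\triangle h|\ge d+2o$. Hence the right side is at least $\omega(d+2o)$, where

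$$
\omega=\min_{0\le j\le n}\frac{j+n}{j+s}.
$$

If $s\le n$, then $\omega=2n/(n+s)$, and (3) follows from $n(d+2o)\ge d(n+o)$.

If $s>n$, then $\omega=n/s$, and $\omega(d+2o)\ge d(n+2o)/s$. In this case (3) follows from

$$
(n+2o)(n+s)-2s(n+o)=n(n+2o-s)\ge0. \qquad\square
$$

**Lemma 2.** *Let $Z$ be a random set, and let $h$ maximize $\mathbb EF(Z,h)$. Then $\ell(y,h)\le2\,\mathbb E\,\ell(y,Z)$ for every set $y$.*

*Proof.* Assume $y\ne h$, keep the notation above, and write $\Lambda(b)=\mathbb E\,\ell(Z,b)$. Take expectations in (3). Optimality of $h$ gives $\Lambda(w)\ge\Lambda(h)$, so

$$
d\le(|y|+n)\Lambda(y)+(|h|+n-d)\Lambda(h).
$$

Optimality also gives $\Lambda(h)\le\Lambda(y)$. Since $2n-d=|y|+|h|$, we obtain $d\le2(|y|+|h|)\Lambda(y)$. □

We can now state the main result. It makes no assumption that the model is well specified. Write $\|g\|^2=\sum_i\mathbb E\,g_i(X)^2$.

**Theorem 2.** *Let $f$ have its scores in $\mathcal G$. For each $x$, let $\hat p(x)$ be any valid array with marginals $a_i(x)$, and let $\hat h(x)$ maximize $U_{\hat p(x)}$. Then, for every $g\in\mathcal G^m$,*

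$$
L(\hat h)\le2L_{\rm hinge}(g)+\sqrt{2\varepsilon(f)}\,\|g\|. \tag{4}
$$

*In particular, REFP satisfies $\limsup L(\hat h)\le2\inf_gL_{\rm hinge}(g)$ as $\varepsilon(f)\to0$. The same statements hold for LFP, with $\varepsilon$ defined through its binary logistic risks.*

*Proof.* Fix $x$ and $y$, and let $Z$ be a random set with parameters $\hat p(x)$. A maximum is at least an average, so Lemma 2 gives

$$
\begin{aligned}
\max_z\Big\{\ell(y,z)+\sum_i(z_i-y_i)g_i(x)\Big\}
&\ge\mathbb E\,\ell(y,Z)+\sum_i(a_i(x)-y_i)g_i(x)\\
&\ge\tfrac12\ell(y,\hat h(x))+\sum_i(a_i(x)-y_i)g_i(x).
\end{aligned}
$$

Taking expectations, we get

$$
L(\hat h)\le2L_{\rm hinge}(g)-2D,\qquad D=\sum_i\mathbb E\big[(a_i(X)-Y_i)g_i(X)\big].
$$

To bound $D$, form $f^t$ by adding $tg_i$ to $f_{is}$ for all $i$ and all $s\ge1$. These scores lie in $\mathcal G$. As a function of $t$, the logistic loss of task $i$ has derivative $(a_i-y_i)g_i$ at zero, and second derivative at most $g_i^2/4$ everywhere. Therefore

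$$
-\varepsilon(f)\le L_{\log}(f^t)-L_{\log}(f)\le tD+\frac{t^2}{8}\|g\|^2\qquad\text{for all }t\in\mathbb R .
$$

This implies $D^2\le\varepsilon(f)\|g\|^2/2$, and (4) follows.

For LFP, let $Z$ have independent labels and add $tg_i$ to the $i$-th logit. □

The proof explains the design of REFP. Validity supplies the random set $Z$, while keeping the fitted marginals makes $D$ small.

A consistent inference rule must maximize $U_q$ whenever $q$ is valid, since $q$ might be the true array. The next result thus shows that no consistent rule for these estimates achieves a smaller factor.

**Theorem 3.** *For every $C<2$, there is a distribution with $m=1$ and two features that has the following properties. Some linear model has $\varepsilon(f)=0$ and valid estimates everywhere, and its plug-in classifier satisfies $L(\hat h)>C\inf_gL_{\rm hinge}(g)$.*

*Proof.* For $m=1$, the F-loss is the 0/1 loss and (2) is the binary hinge risk. Let $\sigma$ be the logistic function, let $\eta>0$, and put

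$$
\tau=\eta^2\sigma(\eta)+\eta\,\sigma(1/\eta),\qquad M=\frac{\sigma(\eta)+\tau}{\eta\,\sigma(1/\eta)}.
$$

Take the three points $z=(-\eta,1)$, $(1/\eta,1)$ and $(-1/\eta,-M)$, with respective weights $w_z=1$, $\tau/\sigma(-1/\eta)$ and $\eta$. Split each weight equally between the examples $(z,1)$ and $(-z,0)$, and normalize.

The logit $x_1$ minimizes the convex logistic risk. Indeed, the derivative in the intercept vanishes by symmetry, and the gradient in the slope is proportional to $\sum_zw_z\sigma(-z_1)z=0$. The logit $-x_1$ is then optimal for the empty-set task, so the estimates are valid.

The plug-in classifier errs on the first and third points, which have total weight $1+\eta$. Before normalization, the hinge risk of $g(x)=x_2$ is $\eta(1+M)$. This tends to $1/2$ as $\eta\to0$. □

For $F_\beta$ with $\beta\neq1$, we obtain a constant independent of $m$, but we do not claim that it is sharp. Let $J$ be the Jaccard metric and let $\gamma=\min(1,\beta^2)/(1+\beta^2)$, so that $\gamma J\le\ell_\beta\le J$. If $h$ maximizes $\mathbb EF_\beta(Z,h)$, then

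$$
\ell_\beta(y,h)\le\mathbb EJ(y,Z)+\gamma^{-1}\mathbb E\,\ell_\beta(Z,h)\le(1+\gamma^{-1})\,\mathbb EJ(y,Z)\le C_\beta\,\mathbb E\,\ell_\beta(y,Z),
$$

where $C_\beta=\gamma^{-1}+\gamma^{-2}$. Hence (4) holds for $F_\beta$ with its right side multiplied by $C_\beta/2$.

## 7. Consistency and Regret

Insisting on the estimated marginals might appear to give up accuracy when the model is good. We show that reconciliation in fact improves the worst-case regret.

We condition on $x$ and omit it from the notation. Let $p$ be the true array. Let $R$ be the sum, over the $m+1$ tasks, of the Kullback–Leibler divergences from the true class distribution to the estimated one. Estimates on the boundary of the simplex are allowed. The regret of a prediction $h$ is $\max_bU_p(b)-U_p(h)$. Define

$$
\kappa=\mathbb E\frac1{\max(1,|Y|)}\le1 .
$$

**Theorem 4.** *The regret of REFP is at most $17\sqrt{\kappa R}$. The regret of EFP is at most $2\sqrt{\kappa R}+2R$.*

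Averaging over $x$ and applying the Cauchy–Schwarz inequality gives, for REFP,

$$
L(\hat h)-L^*\le17\sqrt{\mathbb E\Big[\frac1{\max(1,|Y|)}\Big]\,\big(L_{\log}(f)-L_{\log}^*\big)},
$$

where $L^*_{\log}$ is the infimum over all measurable scores. In particular, REFP is consistent.

The proof uses the following function, extended to zero arguments in the usual way:

$$
\phi(u,v)=u\ln\frac uv-u+v=\int_v^u\frac{u-t}{t}\,dt\ \ge\ \frac{(u-v)^2}{2\max(u,v)}. \tag{5}
$$

A Kullback–Leibler divergence is a sum of such nonnegative terms, one for each class. We first show that the true distribution can be given the estimated marginals at a small cost.

**Lemma 3.** *There is a valid array $\tilde p$ with marginals $a_1,\dots,a_m$ such that $\operatorname{sp}(\tilde p-p)\le8\sqrt{\kappa R}$.*

*Proof.* Consider a label $i$ with $a_i\ne P(Y_i=1)$. Let $v_i\in\{0,1\}$ be the value whose true probability $\theta_i$ exceeds its estimated probability $\theta_i'$, and put $t_i=1-\theta_i'/\theta_i$. For the other labels, put $t_i=0$ and choose $v_i$ arbitrarily.

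Draw a single uniform variable $V\in(0,1)$, independent of $Y$. Obtain $Z$ from $Y$ by flipping every label with $Y_i=v_i$ and $V<t_i$. Then $Z$ has marginals $a_i$. Let $\tilde p$ be its parameter array.

Put $W=\sum_it_i^2\,\mathbf 1\{Y_i=v_i\}$. Then $|Y\triangle Z|\le W/V^2$. By (5) and the data-processing inequality,

$$
\mathbb EW=\sum_{i:\,t_i>0}\frac{(\theta_i-\theta_i')^2}{\theta_i}\le2\sum_{i:\,t_i>0}\phi(\theta_i,\theta_i')\le2R .
$$

For $y\ne\emptyset$, we have the identity

$$
F(y,h)-F(z,h)=\frac{\sum_i(y_i-z_i)\,(2h_i-F(z,h))}{|y|+|h|}.
$$

It gives $|F(y,h)-F(z,h)|\le\min\{1,\,2|y\triangle z|/\max(1,|y|)\}$, a bound that is also true for $y=\emptyset$. Since $\int_0^1\min(1,b^2/v^2)\,dv\le2b$ for $b\ge0$, integrating over $V$ yields

$$
|U_{\tilde p}(h)-U_p(h)|\le2\,\mathbb E\sqrt{\frac{2W}{\max(1,|Y|)}}\le2\sqrt{2\kappa\,\mathbb EW}\le4\sqrt{\kappa R}
$$

for every $h$. □

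*Proof of Theorem 4.* We may assume $R<\infty$. A maximizer of $U_v$ has regret at most $\operatorname{sp}(v-p)$, so it suffices to bound this seminorm.

We have $0\le u_c(h)\le\min(1,2/s_c)$. Using $\sum_{i\in h}p_{is}\le|h|\,P(|Y|=s)$ and $4|h|/(s+|h|)^2\le1/s$, we also get

$$
\sum_cp_c\,u_c(h)^2\le\kappa=\sum_c\frac{p_c}{s_c^2}. \tag{6}
$$

Write $\Phi(v)=\sum_c\phi(p_c,v_c)$, and note that $\Phi(q)\le R$.

*The bound for EFP.* Let $\phi_c=\phi(p_c,q_c)$. By (5),

$$
(p_c-q_c)_+\le\sqrt{2p_c\phi_c},\qquad(q_c-p_c)_+\le\sqrt{2p_c\phi_c}+2\phi_c .
$$

Let $R_+$ be the sum of the $\phi_c$ over the cells with $p_c>q_c$, and let $R_-$ be the sum over the other cells. The Cauchy–Schwarz inequality and (6) give

$$
\operatorname{sp}(q-p)\le\sqrt{2\kappa R_+}+\sqrt{2\kappa R_-}+2R_-\le2\sqrt{\kappa R}+2R .
$$

*The bound for REFP.* Step 1 does not increase $\Phi$. Indeed, if $q'\ne q$, then (1) gives

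$$
\Phi(q')-\Phi(q)=\lambda-\sum_cq'_c\,(e^{\lambda/s_c}-1)\le\lambda-\lambda\sum_c\frac{q'_c}{s_c}=0 .
$$

As before, (5) and (6) now imply

$$
\sum_cu_c(h)\,(p_c-q'_c)_+\le\sqrt{2\kappa R},\qquad\sum_c\frac{(p_c-q'_c)_+}{s_c}\le\sqrt{2\kappa R}.
$$

Since $\sum_cq'_c/s_c\le1=\sum_cp_c/s_c$, the overestimates are controlled by the underestimates:

$$
\sum_cu_c(h)\,(q'_c-p_c)_+\le2\sum_c\frac{(q'_c-p_c)_+}{s_c}\le2\sum_c\frac{(p_c-q'_c)_+}{s_c}\le2\sqrt{2\kappa R}.
$$

Hence $\operatorname{sp}(q'-p)\le3\sqrt{2\kappa R}$. The array $\tilde p$ of Lemma 3 is feasible in Step 2, so $\operatorname{sp}(\hat p-q')\le\operatorname{sp}(\tilde p-q')$. We conclude that

$$
\operatorname{sp}(\hat p-p)\le\operatorname{sp}(\tilde p-p)+2\operatorname{sp}(q'-p)\le(8+6\sqrt2)\sqrt{\kappa R}\le17\sqrt{\kappa R}. \qquad\square
$$

The argument for EFP uses only $\Phi(q)\le R$. It therefore applies also to the binary logistic reduction of Zhang et al. (2020), and removes the factor $\sqrt{\ln m}$ from their $F_1$ bound for that reduction.

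Our last result shows that the rate of REFP is optimal, and that EFP does not attain it.

**Theorem 5.** *Let $s\ge1$ be an integer.*

1. *Let $m\ge2s$ and $0<\rho\le2s$. For every inference rule, there are a distribution with $\kappa\le1/s$ and estimates with $R\le\rho$ on which the rule has regret at least $\frac19\sqrt{\rho/s}$.*
2. *Let $N\ge3$ be an integer and let $m>Ns$. There are a distribution with $\kappa=1/s$ and estimates with $R\le(3\ln4)/N$ on which EFP has regret $2/(N+1)\ge R/3$.*

*Proof.* For the first part, take sets $A\subset B$ of sizes $s$ and $2s$, and put $\delta=\sqrt{\rho/(8s)}$. Let $P_\pm$ give probability $\frac12\pm\delta$ to $A$ and the rest to $B$. Let the estimates be those of the equal mixture. Only $2s$ tasks are inexact, each with divergence at most $4\delta^2$, so $R\le\rho$ under both distributions.

The prediction $A$ under $P_+$ and the prediction $B$ under $P_-$ both have expected F-measure $5/6+\delta/3$. Lemma 1, applied to the pair $A,B$, gives $\ell(z,A)+\ell(z,B)\ge1/3$ for every $z$. The two expected F-measures of any prediction therefore sum to at most $5/3$. One of its two regrets is thus at least $\delta/3\ge\frac19\sqrt{\rho/s}$.

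For the second part, let $Y$ be uniform over $N$ disjoint sets of size $s$, none of which contains label $m$. Their union is optimal, with expected F-measure $2/(N+1)$. Let all estimates be exact, except that $q_{m1}=\theta=9/(4N)$ and $q_{m0}=1-\theta$. Since $\theta\le3/4$, convexity gives $R=-\ln(1-\theta)\le(3\ln4)/N$.

We have $U_q(\{m\})=\theta$. A prediction without label $m$ has $U_q<2/N<\theta$. A prediction of size $k\ge2$ that contains label $m$ has

$$
U_q\le\frac{2(k-1)}{N(s+k)}+\frac{2\theta}{k+1}<\theta .
$$

So EFP predicts $\{m\}$, whose true F-measure is zero. □

With $N=3$, a single inaccurate task with divergence $\ln4$ causes regret $1/2$ for EFP, however large the label sets are. On the same estimates, REFP has regret $O(s^{-1/2})$.

## 8. Conclusion

Consistency alone does not settle the comparison between plug-in rules and structured loss minimization. With linear models, conflicts among the estimates can make EFP almost useless on a problem that RML solves exactly. Reconciling the estimates while keeping their marginals brings the risk within the sharp factor 2 of the optimal RML objective. It also gives the best worst-case regret rate obtainable from these estimates.

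The comparison is with the objective of RML, which can be much larger than its actual risk, and it does not cover structured SVMs with pairwise label terms. REFP also needs a linear program for each prediction, and we have not evaluated it experimentally. A faster reconciliation with the same guarantees, and the exact constant for $\beta\ne1$, remain open.
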